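# When is the Eckart–Young theorem also a theorem about inference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does the Eckart–Young theorem say anything about recovering a signal? It identifies the truncated SVD as the best low-rank approximation of a data matrix in every unitarily invariant norm, yet Nadakuditi showed that a buried signal can reside in the middle components. We prove that this cannot happen when the noise is uniform on the ball of any of those norms or, more generally, has an invariant density with convex superlevel sets.

For a symmetric rank-one signal, the principal eigenvector is then exactly minimax, in every dimension and at every signal strength. Among trace ensembles, this property characterizes convex potentials. For an $n\times m$ signal of any rank $r$, with $n\le m$, all non-principal singular vectors have squared overlap at most $C((r+\log n)/n)^{1/3}$ with the signal, with high probability. The constant is absolute and the exponent is optimal. No limiting spectrum, smoothness or edge regularity is assumed.

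## 1. Introduction

Let a real $n\times m$ data matrix, with $2\le n\le m$, be the sum of a rank-$r$ signal and noise:

$$\widetilde X=S+X,\qquad S=U\Theta V^T. \tag{1}$$

Here $U$ and $V$ have $r$ orthonormal columns. Let $\widetilde u_i,\widetilde v_i$ be the singular vectors belonging to the $i$-th largest singular value of $\widetilde X$. Following Nadakuditi [1], we measure the *informativeness* of the $i$-th component by

$$\mathrm{Inf}_i=\|U^T\widetilde u_i\|^2 .$$

We call (1) the *rectangular model*. In the *symmetric model*, $S$ and $X$ are symmetric and eigenvectors replace singular vectors.

It is shown in [1] that a gap in the noise spectrum can make a middle component informative while the principal one is not. That paper also explains why this is consistent with the Eckart–Young–Mirsky theorem [2, 3], which concerns the approximation of $\widetilde X$ rather than the recovery of $S$. Still, the theorem singles out a family of convex bodies, the balls of the unitarily invariant norms. This suggests a question:

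> *If the noise is spread uniformly over one of these balls, are the principal components also the right ones for inference?*

We work with a larger class. Let $X$ have a Lebesgue density $f$ that is invariant under $X\mapsto OXO'$ for orthogonal $O,O'$, or under $X\mapsto OXO^T$ in the symmetric model. As in Anderson [4], call the noise **unimodal** if every set $\{f>c\}$ is convex.

For such noise in the rectangular model, the truncated SVD maximizes the likelihood over matrices of rank at most $r$. This does not settle the question, as a small example shows.

**Example 1.1.** Let $X$ be uniform on the $2\times2$ operator norm ball, and let $S=\frac12uv^T$ with $u,v$ independent and uniform on the circle. Suppose we observe $Y=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_2\le\frac14$ and $\sigma_1$ slightly above $\frac12$. The posterior is uniform on the complement of $\{(u,v):\|Y-\frac12uv^T\|>1\}$. This nonempty open set shrinks to $\pm(e_1,-e_1)$ as $\sigma_1\downarrow\frac12$. Hence $\mathbb E[u_1^2\mid Y]<\mathbb E[u_2^2\mid Y]$, and the second component is the better estimate of $u$.

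### 1.1 Motivation and summary of findings

Justifications of principal component analysis (PCA) usually start from detailed knowledge of the noise. The overlap formulas of [1, 5, 6] and the shrinkage rule of [7] assume a fixed rank and a limiting noise spectrum without outliers. Even a connected spectrum is not enough, since in the rectangular model one spike can produce outliers on both sides of it [8].

For Gaussian noise in the symmetric rank-one model, exact optimality of PCA is elementary, because the posterior is a Bingham distribution. Barbier, Camilli, Mondelli and Sáenz [9, §7.6] argue for Bayes-optimality of PCA under invariant noise, in the high-dimensional limit. For spiked sample covariance matrices built from independent entries, Bloemendal, Knowles, Yau and Yin [10] bound non-outlier overlaps by $n^{-1/3+\varepsilon}$ using a local law. Convex potentials are classically known to give a connected limiting spectrum [11], and local laws are available for fixed regular potentials [12].

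We are not aware of an earlier optimality theorem or overlap bound that holds over all unimodal noise, in each dimension. For this class we find the following.

- For a symmetric rank-one signal, the principal eigenvector is exactly Bayes-optimal and minimax (Theorem 5.1).
- For densities proportional to $e^{-\operatorname{tr}W(X)}$, this holds at all signal strengths if and only if $W$ is convex (Theorem 5.2).
- For signals of any rank, in both models, all non-principal components have informativeness $O(((r+\log n)/n)^{1/3})$ (Theorems 5.3 and 5.4). Gaussian noise attains the exponent.
- PCA is therefore minimax up to an error of that order (Corollary 5.5).

The third finding supplies a natural hypothesis of the kind requested at the end of [1], under which the remaining components are provably uninformative.

Section 2 relates informativeness to the noise spectrum. Sections 3 and 4 show that unimodality rules out gaps and thin edges in that spectrum. Section 5 contains the main results, and Section 6 discusses their scope.

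**Notation.** The letters $C,c$ denote positive absolute constants that may change from line to line. We write $x\prec y$ if $x$ is majorized by $y$, that is, if $x$ is a convex combination of permutations of $y$. A function $F$ is *Schur-concave* if $x\prec y$ implies $F(x)\ge F(y)$. Symmetric functions with convex superlevel sets are Schur-concave, and so are products of nonnegative Schur-concave functions [13]. In particular, a unimodal $f$ is a Schur-concave function of the eigenvalues, or of the singular values.

## 2. The eigenvalues and eigenvectors of the perturbed matrix

### 2.1 Eigenvalues of the residual

The residual $Y-\theta uu^T$ is smallest when $u$ is the principal eigenvector of $Y$. We need the stronger fact that every transfer of weight toward that eigenvector helps. For related majorization results on pencils of real-rooted polynomials, see [14].

**Lemma 2.1.** *Let $Y=\operatorname{diag}(y_1,\dots,y_n)$ with $y_1>\dots>y_n$, and let $\theta>0$. If $u,u'$ are unit vectors with $|u_i'|\le|u_i|$ for all $i\ge2$, then the spectrum of $Y-\theta u'u'^T$ is majorized by that of $Y-\theta uu^T$.*

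*Proof.* The spectrum depends only on the weights $w_j=u_j^2$. By continuity we may take all weights positive. The eigenvalues $x_k$ are then the zeros of

$$\chi(x)=1+\theta\sum_j\frac{w_j}{x-y_j},$$

and $y_1>x_1>y_2>\dots>y_n>x_n$. It suffices to move weight from a single $w_i$ to $w_1$, at unit rate. Since $\chi'<0$,

$$\dot x_k=\frac{\theta\,(y_1-y_i)}{|\chi'(x_k)|\,(x_k-y_1)(x_k-y_i)} .$$

This is negative for $k<i$ and positive for $k\ge i$. The trace is constant, so every partial sum $x_1+\dots+x_k$ is nonincreasing. ∎

### 2.2 Eigenvectors of $\widetilde X$

Let $\lambda_1>\dots>\lambda_n$ be the eigenvalues of $X$ in the symmetric model, and its singular values in the rectangular model. Put

$$\mathcal N(E,t)=\#\{j:|\lambda_j-E|\le t\}.$$

Given $\ell\ge1$ and an absolute constant $C_1$, call $E$ **thick** if

$$\mathcal N(E,t)\le C_1(t/s)^{3/2}\big(\mathcal N(E,s)+\ell\big)\qquad\text{for all }0<s\le t. \tag{2}$$

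Near a thick point, the spectrum thins out no faster than at a square-root edge.

**Lemma 2.2.** *Fix $X$. Let the column space of $S$ be uniformly distributed. In the rectangular model, let its row space be uniform and independent of the column space, and put $d=m-n$. Let $\ell\ge r+\log n$, and suppose that $L=\lceil C_2\ell\rceil\le n$, where $C_2$ is a large constant. Let $\eta(E)$ be the distance from $E$ to the $L$-th nearest $\lambda_j$.*

*With probability at least $1-Ce^{-\ell}$, every component of $\widetilde X$ whose eigenvalue or singular value $E$ is thick satisfies*

$$\|U^T\widetilde u\|^2\le C(L/n)^{1/3}$$

*and, in the rectangular model,*

$$\|V^T\widetilde v\|^2\le C(L/n)^{1/3}+C\,\frac dm\min\Big\{1,\frac{d\,\eta(E)^2}{LE^2}\Big\}. \tag{3}$$

*Proof. Step 1: the spectral parameter.* Write $\eta=\eta(E)$, so that $L\le\mathcal N(E,\eta)\le L+1$. By (2) with $s=\eta/2$ and $t=\eta$, some $\lambda_k$ lies within $\eta/2$ of $E$. Since $\eta(\cdot)$ is 1-Lipschitz, $\eta_k:=\eta(\lambda_k)$ lies in $[\eta/2,3\eta/2]$.

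Put $z=\lambda_k+\mathrm i\eta_k$. This is one of $n$ points determined by $X$, and

$$|z-E|\le2\eta_k,\qquad \eta+|x-E|\le4|z-x|\quad(x\in\mathbb R).$$

Using (2) again,

$$\sum_j\frac1{|z-\lambda_j|}\le4\int_0^\infty\frac{\mathcal N(E,t)}{(\eta+t)^2}\,dt\le\frac C\eta\int_1^\infty\min\{Ls^{3/2},n\}\frac{ds}{s^2}\le\frac{CL^{2/3}n^{1/3}}{\eta_k}. \tag{4}$$

*Step 2: concentration.* Realize the column and row spaces of $S$ as the ranges of independent standard Gaussian matrices $\Gamma_1,\Gamma_2$ with $r$ columns. In the symmetric model there is one block, and we put $H=X$, $\Gamma=\Gamma_1$ and $\psi=\widetilde u$. In the rectangular model there are two blocks:

$$H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad\Gamma=\begin{pmatrix}\Gamma_1&0\\0&\Gamma_2\end{pmatrix},\qquad\psi=\frac1{\sqrt2}\begin{pmatrix}\widetilde u\\\widetilde v\end{pmatrix}.$$

Let $R=(H-z)^{-1}$, $g=\Gamma^TR\Gamma$, $\tau_p=\operatorname{tr}R_{pp}$ and $h_p=\operatorname{Im}\tau_p$. In the rectangular model,

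$$\tau_1=\frac12\sum_j\Big(\frac1{\lambda_j-z}-\frac1{\lambda_j+z}\Big),\qquad\tau_2=\tau_1-\frac dz,\qquad h_2=h_1+\frac{d\eta_k}{|z|^2}.$$

In both models, $|\tau_1|$ is bounded by (4) and $h_p\ge L/(4\eta_k)$. Moreover $\|R\|\le1/\eta_k$, and the identity $\operatorname{Im}R=\eta_kRR^*$ gives $\|R_{pq}\|_F^2\le\min(h_p,h_q)/\eta_k$.

The Hanson–Wright inequality [15] says that a Gaussian quadratic form with matrix $A$ deviates from its mean by more than $C(\sqrt x\|A\|_F+x\|A\|)$ with probability at most $Ce^{-x}$. Apply it with $x=C\ell$ on $\frac14$-nets of the unit sphere of $\mathbb R^r$. For $C_2$ large, with probability at least $1-Ce^{-\ell}$, all $n$ choices of $z$ satisfy

$$\|g_{pq}-\delta_{pq}\tau_pI\|\le\tfrac14\min(h_p,h_q). \tag{5}$$

The same argument gives $\Gamma_1^T\Gamma_1\succeq\frac n2I$ and $\Gamma_2^T\Gamma_2\succeq\frac m2I$.

*Step 3: the eigenvector equation.* We have $(H-E)\psi=\Gamma a$ for some real vector $a$, so

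$$\psi=R\Gamma a+(E-z)R\psi. \tag{6}$$

Hence $\|R\Gamma a\|\le3$. By (5),

$$\tfrac12\sum_ph_p\|a_p\|^2\le a^T(\operatorname{Im}g)a=\eta_k\|R\Gamma a\|^2\le9\eta_k .$$

The $p$-th block row of $\Gamma^TR$ has squared norm $\|\operatorname{Im}g_{pp}\|/\eta_k\le2h_p/\eta_k$. Multiplying (6) by $\Gamma^T$, and using (5) and $h_p\le|\tau_p|$, we obtain

$$\|\Gamma_p^T\psi_p\|^2\le C\eta_k|\tau_p|^2/h_p .$$

For $p=1$ this is at most $CL^{1/3}n^{2/3}$. For $p=2$ there is the additional term

$$\frac{C\eta_kd^2}{|z|^2h_2}\le Cd\min\Big\{1,\frac{d\eta_k^2}{L|z|^2}\Big\}.$$

Divide by $n/2$ and $m/2$ respectively, and use $|z|\ge E/4$. ∎

## 3. When the noise spectrum has no gaps

Call a random vector $\lambda_1>\dots>\lambda_n$ **admissible with charge $d\ge0$** if its density is proportional to

$$F(\lambda)\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^d,$$

where $F$ is Schur-concave and, if $d>0$, supported on the positive orthant. The last product can be absorbed into $F$, so every admissible vector is also admissible with charge $0$.

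The eigenvalues of symmetric unimodal noise are admissible with charge $0$. The singular values of rectangular unimodal noise have density proportional to

$$f(\lambda)\prod_{i<j}(\lambda_i^2-\lambda_j^2)\prod_i\lambda_i^{|m-n|}. \tag{7}$$

They are admissible with charge $|m-n|$, because $\prod_{i<j}(\lambda_i+\lambda_j)$ is symmetric and log-concave.

We shall repeatedly use one change-of-variables bound. If $p$ is a density and $T$ is injective and $C^1$, then

$$p(Tx)\,|\det DT(x)|\ge e^{K}p(x)\ \text{ on }B\quad\Longrightarrow\quad\mathbb P(B)\le e^{-K}\,\mathbb P(TB). \tag{8}$$

Changes of variables are a standard tool for log-gases [16]. Here $F$ is unknown, so we use only maps that cannot decrease it.

In this section and the next, $\lambda$ is admissible with charge $d$ and $\ell\ge\max\{1,\log n\}$. For a block $I$ of consecutive indices, let $D_I$ be the diameter of $\{\lambda_i\}_{i\in I}$, and put

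$$\rho_I(x)=\max_{i\in I}|x-\lambda_i|,\qquad K_I=\sum_{j\notin I}\rho_I(\lambda_j)^{-2}+d\,\rho_I(0)^{-2}.$$

**Lemma 3.1.** *With probability at least $1-e^{-\ell}$, every block satisfies $D_I^2K_I\le C(|I|+\ell)$.*

*Proof.* Let $\bar\lambda_I$ be the mean over $I$, and let $Q_I=\sum_{i\in I}(\lambda_i-\bar\lambda_I)^2$. Let $T$ halve the deviations $\lambda_i-\bar\lambda_I$ for $i\in I$. This map preserves the ordering, and $T\lambda\prec\lambda$. Its Jacobian and its effect on the pairs inside $I$ together contribute a factor of at least $2^{-|I|^2}$.

For $x$ outside the convex hull of the block, consider

$$\varphi(s)=\sum_{i\in I}\log\big|x-\bar\lambda_I-s(\lambda_i-\bar\lambda_I)\big|,\qquad0\le s\le1 .$$

We have $\varphi'(0)=0$ and $\varphi''\le-Q_I/\rho_I(x)^2$. Therefore $\varphi(\frac12)-\varphi(1)\ge\frac38Q_I/\rho_I(x)^2$.

Take $x=\lambda_j$ for each $j\notin I$, and $x=0$ for the charge. Then (8) applies with exponent $\frac38Q_IK_I-|I|^2$, so $\mathbb P(Q_IK_I>8(|I|^2+\ell))\le e^{-3\ell}$. There are at most $n^2$ blocks. With the stated probability, all of them satisfy

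$$Q_IK_I\le8(|I|^2+\ell).$$

Given $i\in I$, choose blocks $I=J_0\supset J_1\supset\dots\supset\{i\}$ with $|J_{p+1}|=\lceil|J_p|/2\rceil$. Since $K_{J_p}\ge K_I$,

$$K_I\,|\bar\lambda_{J_{p+1}}-\bar\lambda_{J_p}|^2\le\frac{K_{J_p}Q_{J_p}}{|J_{p+1}|}\le16\Big(|J_p|+\frac\ell{|J_p|}\Big).$$

Taking square roots and summing the two geometric series gives $\sqrt{K_I}\,|\lambda_i-\bar\lambda_I|\le C(\sqrt{|I|}+\sqrt\ell)$. ∎

**Corollary 3.2.** *On this event, for all $E\in[\lambda_n,\lambda_1]$ and $s>0$,*

$$\Sigma(E,s):=\sum_j\Big(\frac s{s+|\lambda_j-E|}\Big)^2\le C\big(\mathcal N(E,s)+\ell\big). \tag{9}$$

*For $E=\lambda_k$, this remains true with both the sum and the count restricted to $j>k$, or both to $j<k$. If $d>0$ and $\mathcal N(E,s)<n$, then also*

$$d\Big(\frac s{s+E}\Big)^2\le C\big(\mathcal N(E,s)+\ell\big). \tag{10}$$

*Proof.* If $\mathcal N(E,s)=n$, then (9) is trivial. Otherwise let $I$ consist of the points within $s$ of $E$, together with the next point on each side where there is one. Then $|I|\le\mathcal N(E,s)+2$, $D_I\ge s$, and $E$ lies in the convex hull of the block. It follows that

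$$\frac s{s+|x-E|}\le\frac{D_I}{D_I+|x-E|}\le\frac{D_I}{\rho_I(x)},$$

and Lemma 3.1 gives (9) and (10). For the one-sided versions, use the block that starts at $k$ and extends to one side only. ∎

## 4. When the noise spectrum has no thin edges

The exponent $3/2$ in (2) requires a finer deformation. We use a flow that expands the Vandermonde measure whenever an edge is thinner than a square root.

**Proposition 4.1.** *With probability at least $1-Ce^{-\ell}$, every $E\in[\lambda_n,\lambda_1]$ is thick.*

*Proof.* Fix $k<n$. For $t>0$ and $j>k$, put $\xi_j=1+(\lambda_k-\lambda_j)/t$ and $q_j=1/\xi_j$. Define

$$Z_p=\sum_{j>k}q_j^p,\qquad\alpha=\frac{Z_3}{Z_2},\qquad\kappa=\frac{Z_2Z_4}{Z_3^2}.$$

For orientation, an exact square-root edge has $\alpha=\frac14$ and $\kappa=2$.

Let a prime denote $t\,d/dt$. Then $Z_p'=p(Z_p-Z_{p+1})$, so

$$(\log Z_2)'=2-2\alpha,\qquad\alpha'=\alpha(1+2\alpha-3\kappa\alpha). \tag{11}$$

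On the event of Lemma 3.1, the one-sided form of (9) gives $Z_2\le C(Z_3+\ell)$. Hence there is a constant $c_0\in(0,\frac14)$ such that $\alpha\ge c_0$ whenever $Z_2\ge L_0:=C_0\ell$. We are free to increase $C_0$ without changing $c_0$. Call $t$ *bad* if

$$Z_2\ge L_0,\qquad c_0\le\alpha\le\tfrac14,\qquad\kappa\ge2+Z_2^{-1/3}.$$

*Step 1: the flow.* Fix $t$ and condition on $\lambda_1,\dots,\lambda_k$. The density of $\xi$ is proportional to $\Delta(\xi)=\prod_{i<j}|\xi_i-\xi_j|$ times a Schur-concave function. Indeed, the interaction with the conditioned points is symmetric and log-concave in $\xi$. Consider the flow

$$\dot\xi_j=\frac1{Z_4}\sum_iq_i^4q_j^4(\xi_i-\xi_j)=b\,q_j^4-q_j^3,\qquad b=\frac{Z_3}{Z_4}.$$

All coordinates solve the same scalar equation, so their order is preserved. By the first expression, the flow stays in the convex hull of the initial points, conserves their sum, and decreases the sum of the $p$ largest for each $p$. It is therefore decreasing for $\prec$.

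Let $\Lambda$ be the logarithmic rate at which the flow expands the measure $\Delta(\xi)\,d\xi$:

$$\Lambda=\sum_{i<j}\frac{\dot\xi_i-\dot\xi_j}{\xi_i-\xi_j}+\sum_j\frac{\partial\dot\xi_j}{\partial\xi_j}.$$

We have $(q_i^p-q_j^p)/(\xi_i-\xi_j)=-\sum_{a=1}^pq_i^aq_j^{p+1-a}$. The first sum is therefore

$$\tfrac12\big[2Z_1Z_3+Z_2^2-b(2Z_1Z_4+2Z_2Z_3)\big]-\tfrac12(3Z_4-4bZ_5).$$

The second, including the dependence of $b$ on $\xi$, is $3Z_4-4bZ_5+(4bZ_9-3Z_8)/Z_4$. The terms containing $Z_1$ cancel. Since $bZ_5\le Z_2$ and $Z_8\le Z_4$,

$$\Lambda\ge\tfrac12Z_2^2\Big(1-\frac2\kappa\Big)-2Z_2-3. \tag{12}$$

*Step 2: bad scales are rare.* Start from a configuration for which $t$ is bad and $M\le Z_2<2M$, where $M\ge L_0$. Run the flow for time $\delta M^{-1/3}$.

By Cauchy–Schwarz, $b\le1/\alpha$. So $|\dot\xi_j|/\xi_j\le4/c_0$ as long as $\alpha\ge c_0/2$. For a small constant $\delta$, the sums $Z_2,Z_3,Z_4$ thus change by factors $1+O(\delta M^{-1/3})$. Throughout the motion,

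$$\tfrac12c_0\le\alpha\le\tfrac12,\qquad \tfrac12M\le Z_2\le4M,\qquad\kappa\ge2+\tfrac12M^{-1/3}.$$

For $C_0$ large, (12) gives $\Lambda\ge cM^{5/3}$, and (8) applies with $K=cM^{4/3}$. Summing over $M=2^iL_0$ and removing the conditioning,

$$\mathbb P(t\text{ is bad})\le e^{-3\ell}\,\mathbb P\big(\alpha(t)\le\tfrac12,\ Z_2(t)\ge1\big).$$

The function $Z_2(t)$ is increasing and at most $n$, and $(\log Z_2)'\ge1$ wherever $\alpha\le\frac12$. So the set of $t$ with $\alpha\le\frac12$ and $Z_2\ge1$ always has $dt/t$-measure at most $\log n$.

Integrate in $t$ and apply Markov's inequality. With probability at least $1-e^{-2\ell}$, the set $\mathcal B$ of bad scales has $dt/t$-measure at most $1$.

*Step 3: integration.* Work on this event and that of Lemma 3.1. Let $t_0$ solve $Z_2(t_0)=L_0$; if there is no solution, (13) below is trivial. Put $\gamma=(\frac14-\alpha)_+$.

Suppose $t\ge t_0$ and $\alpha<\frac14$. If $t$ is not bad, then (11) gives

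$$\alpha'\ge\alpha(1-4\alpha)-Z_2^{-1/3}\ge4c_0\gamma-Z_2^{-1/3}.$$

If $t$ is bad, then $\kappa\alpha=Z_4/Z_3\le1$ gives $\alpha'\ge-\frac12$. For almost every $t\ge t_0$ we therefore have

$$\gamma'\le-4c_0\gamma+Z_2^{-1/3}\mathbf 1_{\{\alpha<1/4\}}+\mathbf 1_{\mathcal B}.$$

The middle term is at most $Z_2^{-1/3}(\log Z_2)'$, whose integral against $dt/t$ is at most $3$. It follows that $\int_{t_0}^\infty\gamma\,dt/t\le C$. Since $(\log Z_2)'\le\frac32+2\gamma$,

$$Z_2(t)\le C(t/s)^{3/2}\big(Z_2(s)+\ell\big)\qquad(0<s\le t). \tag{13}$$

For $s<t_0$ we have used $Z_2\le L_0$ on $(0,t_0]$.

*Step 4: all points $E$.* Take a union bound over $k$, and apply the same argument to $-\lambda$. Then (13) holds with $\Sigma(\lambda_k,\cdot)$ in place of $Z_2$, for every $k$.

Let $E\in[\lambda_n,\lambda_1]$ be at distance $s_0$ from the nearest point $\lambda_k$. For $t\ge s_0$, the sums $\Sigma(E,t)$ and $\Sigma(\lambda_k,t)$ agree within a factor of $4$. Together with $\mathcal N\le4\Sigma$ and (9), this proves (2) for $s\ge s_0$. The case $s<s_0$ follows, because $\mathcal N(E,s_0)\le2$. ∎

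## 5. Main results

### 5.1 Eigenvalues and eigenvectors

An *estimator* is any measurable function of $\widetilde X$. It may use knowledge of the noise density and of the signal strengths.

**Theorem 5.1 (Exact optimality of the principal component).** *Let $\widetilde X=\theta uu^T+X$, where $\theta>0$, $\|u\|=1$, and $X$ is symmetric and unimodal.*

*(a) For every even convex $\Psi:[-1,1]\to\mathbb R$ and every unit-vector estimator $\widehat u$,*

$$\inf_u\mathbb E\,\Psi(\langle\widehat u,u\rangle)\le\int\mathbb E\,\Psi(\langle\widehat u,u\rangle)\,du\le\mathbb E\,\Psi(\langle\widetilde u_1,u\rangle).$$

*Here $du$ is the uniform probability measure, and the right side does not depend on $u$.*

*(b) For every $i$ and $t$, $\ \mathbb P(\mathrm{Inf}_i\ge t)\le\mathbb P(\mathrm{Inf}_1\ge t)$.*

*Proof.* By invariance, the law of $(\mathrm{Inf}_i)_i$ does not depend on $u$. Give $u$ the uniform prior, condition on $\widetilde X=Y$, and work in the eigenbasis of $Y$. The posterior density is proportional to $f(Y-\theta uu^T)$.

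Fix $i\ge2$ and all coordinates of $u$ except $(u_1,u_i)=\varrho(\cos\phi,\sin\phi)$. By Lemma 2.1, the conditional density $p(\phi)$ is a nondecreasing function of $|\cos\phi|$. If $G$ is a bounded function of the same kind, the Hardy–Littlewood rearrangement inequality on $\mathbb R/\pi\mathbb Z$ gives

$$\int G(\phi-\phi_0)\,p(\phi)\,d\phi\le\int G(\phi)\,p(\phi)\,d\phi\qquad\text{for all }\phi_0. \tag{14}$$

Taking $G=\mathbf 1\{\varrho^2\cos^2\phi\ge t\}$ and $\phi_0=\pi/2$ proves (b).

For a unit vector $a$, write $\langle a,u\rangle=A+B\cos(\phi-\phi_0)$, where $\phi_0$ is the angle of $(a_1,a_i)$. Since $p$ has period $\pi$, the conditional mean of $\Psi(\langle a,u\rangle)$ is the left side of (14) with

$$G(\phi)=\tfrac12\big[\Psi(A+B\cos\phi)+\Psi(A-B\cos\phi)\big].$$

By convexity, $G$ is nondecreasing in $|\cos\phi|$. So replacing $(a_1,a_i)$ by $(\sqrt{a_1^2+a_i^2},0)$ does not decrease the posterior mean of $\Psi(\langle a,u\rangle)$. Doing this for $i=2,\dots,n$ turns $a$ into $e_1$, which proves (a). ∎

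**Theorem 5.2 (Convexity is necessary).** *Let the symmetric matrix $X$ have density proportional to $e^{-\operatorname{tr}W(X)}$, with $W\in C^1(\mathbb R)$. Then $\widetilde u_1$ maximizes $\inf_u\mathbb E\langle\widehat u,u\rangle^2$ for every $\theta>0$ if and only if $W$ is convex.*

*Proof.* If $W$ is convex, then so is $\operatorname{tr}W$, and Theorem 5.1 applies.

Otherwise there is a compact set $\mathcal K$ of simple ordered spectra, with nonempty interior, on which $W'(y_1)<W'(y_2)$. As $\theta\to0$, uniformly on $\mathcal K$, the posterior density is proportional to $1+\theta\sum_jW'(y_j)u_j^2+o(\theta)$. Hence

$$\mathbb E[u_1^2-u_2^2\mid Y]=\frac{2\theta\,\big(W'(y_1)-W'(y_2)\big)}{n(n+2)}+o(\theta),$$

which is negative for small $\theta$. Use $\widetilde u_2$ when the spectrum lies in $\mathcal K$, and $\widetilde u_1$ otherwise. This estimator is strictly better than $\widetilde u_1$ on average. It is equivariant, so it is strictly better at every $u$. ∎

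**Theorem 5.3 (Uninformativeness of the other eigenvectors).** *Let $X$ be symmetric and unimodal. Let $S$ have $r_+$ positive and $r_-$ negative eigenvalues, and put $r=r_++r_-$. For every $\ell\ge r+\log n$, with probability at least $1-Ce^{-\ell}$,*

$$\max_{r_+<i\le n-r_-}\mathrm{Inf}_i\le C(\ell/n)^{1/3}.$$

*Proof.* We may assume $\lceil C_2\ell\rceil\le n$, since otherwise the bound is trivial. By invariance, we may conjugate $S$ by an independent Haar orthogonal matrix. By Weyl's inequalities, the eigenvalues in question lie in $[\lambda_n,\lambda_1]$. Now apply Proposition 4.1 and Lemma 2.2. ∎

### 5.2 Singular values and singular vectors

Example 1.1 shows that exact optimality fails in the rectangular model. The uniform bound survives, for every aspect ratio.

**Theorem 5.4 (Uninformativeness of the other singular vectors).** *In the rectangular model, let $X$ be unimodal and let $S$ be any matrix of rank $r$. For every $\ell\ge r+\log n$, with probability at least $1-Ce^{-\ell}$,*

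$$\max_{r<i\le n}\big(\|U^T\widetilde u_i\|^2+\|V^T\widetilde v_i\|^2\big)\le C(\ell/n)^{1/3}.$$

*Proof.* A unimodal law is a mixture of uniform laws on invariant convex sets, so we may assume that $f$ is log-concave. As before, assume $L=\lceil C_2\ell\rceil\le n$, and rotate $S$ on both sides by independent Haar matrices.

*Step 1: a submatrix.* The smallest singular values of $\widetilde X$ may lie below those of $X$. To control them, let $X_\perp=XV_\perp$, where the columns of $V_\perp$ complete $V$ to an orthonormal basis. Given $V$, this $n\times(m-r)$ matrix has an invariant density, which is log-concave by Prékopa's theorem on marginals [17]. Sections 3 and 4 therefore apply to its singular values. Write $\mathcal N_\perp$ for their counting function and $[a,b]$ for their convex hull.

Both $XX^T$ and $\widetilde X\widetilde X^T$ exceed $X_\perp X_\perp^T$ by a positive semidefinite matrix of rank at most $r$. By interlacing, $|\mathcal N-\mathcal N_\perp|\le2r$. Also by interlacing, for $i>r$ the $i$-th singular value $E$ of $\widetilde X$ lies in $[a,b]$ if $m-r\ge n$, and in $[0,b]$ otherwise.

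*Step 2: nearly square matrices.* Suppose $m-r<n$, so that $X_\perp$ has charge at most $r$. In the density (7) for $X_\perp$, halve the smallest singular value $a$.

- The matrix density does not decrease, since it is even and log-concave in that coordinate.
- The Jacobian and the charge together contribute a factor of at least $2^{-r-1}$.
- Every factor $\lambda_j^2-a^2$ increases, and it is multiplied by at least $5/4$ if $\lambda_j\le2a$.

By (8), $\mathcal N_\perp(a,a)\le C\ell$ with probability at least $1-e^{-\ell}$. For $E\in[0,a]$ we then have

$$\mathcal N_\perp(E,t)\le\mathcal N_\perp(a,t),\qquad\mathcal N_\perp(a,s/2)\le\mathcal N_\perp(E,s)+C\ell,$$

where the second bound follows by treating $s\ge2a$ and $s<2a$ separately. So thickness of $a$ implies thickness of $E$, with a larger constant.

In all cases, every non-principal singular value $E$ is thick for $X_\perp$. Since $r\le\ell$, it is also thick for $X$. Lemma 2.2 now bounds $\|U^T\widetilde u_i\|^2$.

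*Step 3: right singular vectors.* Put $d=m-n$ and $k=\min(d,n)$. By (3) we may assume $d>0$. Since $d/m\le k/n\le1$, it suffices to show that

$$\min\Big\{1,\frac{d\,\eta(E)^2}{LE^2}\Big\}\le C(L/k)^{1/3}. \tag{15}$$

Let $\varepsilon$ be a small constant. If $\varepsilon k\le L$, then (15) is trivial. Otherwise $d\ge2r$, so $E\in[a,b]$ and $X_\perp$ has charge at least $d/2$.

Let $s\ge\eta(E)$ be the distance from $E$ to the $\lceil\varepsilon k\rceil$-th nearest singular value of $X$. Then $\mathcal N_\perp(E,s)+\ell\le2\varepsilon k<n$, and (10) gives

$$d\Big(\frac s{s+E}\Big)^2\le C\varepsilon k\le\frac d4 .$$

Thus $s\le E$ and $ds^2/E^2\le Ck$. Thickness gives $\varepsilon k\le CL(s/\eta(E))^{3/2}$, so $\eta(E)^2\le Cs^2(L/k)^{4/3}$. These two bounds prove (15). ∎

**Corollary 5.5 (An Eckart–Young theorem for inference).** *In the setting of Theorem 5.4, let $S$ range over all matrices with given nonzero singular values $\theta_1,\dots,\theta_r$. Put $\varepsilon_n=C((r+\log n)/n)^{1/3}$.*

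*(a) Every estimator $\widehat U$ with $r$ orthonormal columns satisfies*

$$\inf_S\frac1r\,\mathbb E\|U^T\widehat U\|_F^2\le\frac1r\sum_{i\le r}\mathbb E\,\mathrm{Inf}_i+\varepsilon_n .$$

*(b) There are weights $\omega_1,\dots,\omega_r$, depending only on $f$, the $\theta_j$ and the singular values of $\widetilde X$, such that*

$$\sup_S\mathbb E\Big\|\sum_{i\le r}\omega_i\widetilde u_i\widetilde v_i^T-S\Big\|_F^2\le\inf_{\widehat S}\sup_S\mathbb E\|\widehat S-S\|_F^2+\varepsilon_n\sum_j\theta_j^2 .$$

*The infimum is over all estimators, of any rank.*

*Proof.* Theorem 5.4 gives $\mathbb E\max_{i>r}\mathrm{Inf}_i\le\varepsilon_n$. The rest is a standard equivariance argument; compare [18].

Give $S$ the invariant prior. The posterior is invariant under each sign change $(\widetilde u_i,\widetilde v_i)\mapsto(-\widetilde u_i,-\widetilde v_i)$. Therefore

$$\mathbb E[UU^T\mid\widetilde X]=\sum_i\bar w_i\widetilde u_i\widetilde u_i^T,\qquad\mathbb E[S\mid\widetilde X]=\sum_i\omega_i\widetilde u_i\widetilde v_i^T,$$

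where $\bar w_i=\mathbb E[\mathrm{Inf}_i\mid\widetilde X]$ and $\omega_i=\mathbb E[\widetilde u_i^TS\widetilde v_i\mid\widetilde X]$.

The posterior mean of $\|U^T\widehat U\|_F^2$ is at most $\sum_{i\le r}\bar w_i+r\max_{i>r}\bar w_i$. Taking expectations and using Jensen's inequality gives (a).

For (b), dropping the terms with $i>r$ from $\mathbb E[S\mid\widetilde X]$ increases the Bayes risk by

$$\mathbb E\sum_{i>r}\omega_i^2\le\mathbb E\sum_{i>r}\mathrm{Inf}_i\,\|S\widetilde v_i\|^2\le\varepsilon_n\sum_j\theta_j^2 .$$

The truncated estimator is equivariant, so its risk is constant in $S$. The Bayes risk is at most the minimax risk, and (b) follows. ∎

## 6. Noise models that cannot produce informative middle components

The results cover every invariant log-concave density. They also cover every density that is a nonincreasing function of a unitarily invariant norm, such as a Schatten or Ky Fan norm, however heavy its tails. The density may depend on $n$ and $m$ in any way, and the bounds tend to zero whenever $n\to\infty$ and $r=o(n)$.

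Because their constants are absolute, Theorems 5.3 and 5.4 pass to arbitrary mixtures of unimodal laws. A random overall noise level therefore cannot create an informative middle component. The examples of [1] are different in kind, since there the noise level varies from column to column within one matrix.

The exponent $1/3$ cannot be improved. Let $X$ be a Gaussian orthogonal ensemble matrix with limiting spectrum $[-2,2]$, and let $S=uu^T$. Bao, Wang and Zhu [19, Theorem 1.8] prove that, for each fixed $i$, the variable $n^{1/3}\,\mathrm{Inf}_i$ converges in law to a strictly positive limit. Take $i=2$ and compare with Theorem 5.3. Up to a factor of order $(\log n)^{1/3}$, no unimodal noise puts more of a rank-one signal into a non-principal component than Gaussian noise does at its phase transition.

We do not know whether the logarithm can be removed. Nor do we claim that the rate in Corollary 5.5 is optimal. A bound on $\mathrm{Inf}_i$ that decays as $i$ moves away from the edges would improve it, and is a natural next step.

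## References

1. R. R. Nadakuditi. When are the most informative components for inference also the principal components? arXiv:1302.1232, 2013.
2. C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 1936.
3. L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 1960.
4. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
5. F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.
6. F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.
7. R. R. Nadakuditi. OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. *IEEE Trans. Inform. Theory* 60, 2014.
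8. H. Chen, S. Liu and J. Ma. Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models. arXiv:2512.19334, 2025.
9. J. Barbier, F. Camilli, M. Mondelli and M. Sáenz. Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237, 2022.
10. A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin. On the principal components of sample covariance matrices. *Probab. Theory Related Fields* 164, 2016.
11. E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.
12. P. Bourgade, L. Erdős and H.-T. Yau. Edge universality of beta ensembles. *Comm. Math. Phys.* 332, 2014.
13. A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications.* 2nd ed., Springer, 2011.
14. J. Borcea and B. Shapiro. Hyperbolic polynomials and spectral order. *C. R. Math. Acad. Sci. Paris* 337, 2003.
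15. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
16. K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91, 1998.
17. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
18. A. A. Shabalin and A. B. Nobel. Reconstruction of a low-rank matrix in the presence of Gaussian noise. *J. Multivariate Anal.* 118, 2013.
19. Z. Bao, D. Wang and Y. Zhu. Eigenvector distribution of random matrices under critical finite-rank deformations. arXiv:2605.30779, 2026.
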